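# On the Uniqueness of DFT-Sparse Signals of Length $2^r$ with Missing Samples: A Counterexample and an Exact Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stanković and Daković gave a uniqueness test for signals of length $N=2^r$ that have missing samples and are sparse in the discrete Fourier transform (DFT) domain. Their main theorem is false as stated: it fails for $N=16$, four missing samples, and sparsity three. We replace it by a condition that is necessary and sufficient for all complex signals of that length and of a given sparsity to be unique. The condition is checked in $O(N)$ integer operations and has a short, self-contained proof. We also prove that, for a given positive sparsity, the published theorem holds for all lengths $2^r$ and all missing sample positions exactly when the sparsity is a power of two.

## 1. Introduction

Samples of a signal are often lost, or discarded as unreliable. If the signal is sparse in the DFT domain, they may be recovered by choosing the values that make the transform sparsest. One then needs to know whether a different choice would have done equally well.

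For general linear measurements, the answer is governed by the spark of the measurement matrix, the least number of linearly dependent columns [1]. Computing the spark is hard in general [2]. For the DFT of length $2^r$, Stanković and Daković proposed a fast test that counts the missing samples in residue classes [3, Theorem 1]. Forms of this test also appear in [4, 5].

**That theorem cannot be proved at its stated strength, because it is false.** We give a counterexample that can be checked by hand. We then prove an exact replacement in the same setting, and determine the sparsities for which the original statement is valid.

The closest earlier work is that of Osgood, Siripuram, and Wu [6]. For prime power lengths they characterized the universal sampling sets (see also [2, Theorem 9]) and used them to bound the number of zeros of a DFT [6, Theorems 4 and 9]. The upper bound in our Theorem 1 can also be derived from their results, and we do not claim it as a new inequality. Related singular Fourier submatrices are studied in [7]. What we add is the counterexample, a one-line recursion for the bound, a direct proof that includes attainment for every set of missing samples, and the comparison with [3].

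Our reduction modulo two is the device in Frenkel's proof of Chebotarëv's theorem [8], found also in [9]. The link between the terms of a binary polynomial and the multiplicity of its root $1$ is classical in coding theory [10]. The even–odd splitting and our ordering of the roots of unity come from the radix-2 FFT [11]. No theorem from these papers is needed below.

Section 2 contains the counterexample, the theorems, and the algorithm. Proofs follow in Section 3. Section 4 describes the worst case signals for the published test.

## 2. Conditions for Uniqueness

Let $N=2^r$ with $r\ge1$, and let $w=e^{-j2\pi/N}$. A complex signal $x(n)$, $0\le n<N$, has the DFT $X(k)=\sum_n x(n)w^{nk}$. Its *sparsity* is the number of nonzero values $X(k)$, $0\le k<N$.

Let $T\subseteq\{0,\dots,N-1\}$ be the set of missing positions. We assume that $T$ is nonempty, since otherwise there is nothing to recover. As in [3], a signal is *unique* if no other signal of the same or lower sparsity agrees with it outside $T$. Put

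$$Q_{2^h}=\max_{0\le b<2^h}\operatorname{card}\{q\in T: q\equiv b \pmod{2^h}\},\qquad L=\max_{0\le h\le r-1}2^h(Q_{2^h}-1).$$

Theorem 1 of [3] asserts that a signal of sparsity $s$ is unique whenever

$$2s<N-L. \tag{1}$$

**Counterexample.** Take $N=16$ and $T=\{1,7,9,15\}$. Then $(Q_1,Q_2,Q_4,Q_8)=(4,4,2,2)$, so $L=\max\{3,6,4,8\}=8$, and (1) holds for $s=3$. Consider

$$x(n)=1+\sqrt2\cos\frac{\pi n}{4},\qquad y(n)=(-1)^n x(n).$$

Their DFTs have supports $\{0,2,14\}$ and $\{6,8,10\}$, so both signals have sparsity $3$. They agree at every even $n$, and both vanish at $n=3,5,11,13$. Thus they agree at all twelve available positions. On $T$, however, $x(n)=2$ and $y(n)=-2$.

The argument in [3] takes $p$ free variables to produce at most $p-1$ zeros in a period of the DFT. Counting equations shows only that *at least* that many can be produced. In the counterexample, the DFT of $x-y$ has ten zeros, although $L=8$. The same example refutes the support-dependent Theorem 3 of [3], whose correction terms $S_{2^{r-h}}$ all vanish for the support $\{0,2,14\}$.

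To obtain the correct count, split a finite set $T$ of nonnegative integers into its halves

$$T_0=\{n:2n\in T\},\qquad T_1=\{n:2n+1\in T\}.$$

Define $m(\varnothing)=-1$, $m(\{0\})=0$, and

$$m(T)=\max\{2m_0,\;2m_1,\;m_0+m_1+1\},\qquad m_b=m(T_b). \tag{2}$$

The two initial values also satisfy (2). By induction, $m(T)\ge0$ for nonempty $T$, with equality for singletons. The maximum in (2) is $2m_0+1$ if $m_0=m_1$, and $2\max\{m_0,m_1\}$ otherwise.

**Theorem 1.** *Let $N=2^r$, $r\ge1$, and let $T$ be a nonempty set of missing positions. Among nonzero complex signals vanishing outside $T$, the largest number of zeros of the DFT is exactly $m(T)$. For $1\le s\le N$, all complex signals of sparsity $s$ are unique if and only if*

$$2s<N-m(T). \tag{3}$$

To evaluate $m(T)$, write $T_{h,b}=\{n:2^hn+b\in T\}$ for $0\le b<2^h$. The halves of this set are $T_{h+1,b}$ and $T_{h+1,b+2^h}$. Hence, after stage $h$ of Algorithm 1, $a[b]=m(T_{h,b})$ for $b<2^h$. The algorithm makes $N-1$ updates.

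```
Require: length N = 2^r, missing positions T

(1) for n = 0, ..., N-1:  a[n] <- 0 if n is in T, and -1 otherwise
(2) for h = r-1 down to 0:
(3)     for b = 0, ..., 2^h - 1:
(4)         a[b] <- max{ 2a[b], 2a[b+2^h], a[b] + a[b+2^h] + 1 }

Output: m(T) = a[0]
```

ALGORITHM 1: Evaluation of $m(T)$ for the test (3).

**Example.** For $T=\{1,7,9,15\}$ the halves are $\varnothing$ and $\{0,3,4,7\}$. The latter has halves $\{0,2\}$ and $\{1,3\}$, each with $m=2$. Therefore $m(\{0,3,4,7\})=5$ and $m(T)=10$. For $N=16$, the exact range of guaranteed uniqueness is $s\le2$.

**Example.** The running example of [3] has $N=32$ and $T=\{2,3,8,13,19,22,23,28,30\}$. Here $m_0=4$, $m_1=8$, and $m(T)=16$. The limit $s<8$ reported there is correct for this set.

The next theorem describes what remains true of the published test.

**Theorem 2.** *Let $s\ge1$, and let $s^*$ be the least of the numbers $1,2,4,\dots$ with $s^*\ge s$. In (a) and (b), let $N$ and $T$ be as in Theorem 1, with $s\le N$.*

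*(a) We have $L\le m(T)$. Hence (1) is necessary for all complex signals of sparsity $s$ to be unique.*

*(b) If $2s^*<N-L$, then every signal of sparsity $s$ is unique.*

*(c) For $N=4s^*$ there is a set $T$ with $N-L=2s^*$ for which some signal of sparsity $s$ is not unique.*

*Consequently, (1) guarantees uniqueness at sparsity $s$, for all $N=2^r$ and all $T$, if and only if $s$ is a power of two.*

## 3. Proofs of the Theorems

### 3.1. Proof of Theorem 1

A signal $z$ vanishing outside $T$ corresponds to a polynomial $F(u)=\sum_{q\in T}z(q)u^q$, and its DFT is $Z(k)=F(w^k)$. We must therefore count the $N$th roots of unity at which a nonzero polynomial with exponents in $T$ can vanish. Both inductions below are on $r$, for sets $T\subseteq\{0,\dots,2^r-1\}$, and start at $r=0$.

**Step 1: Binary polynomials.** *If $f\in\mathbb F_2[u]$ is nonzero and has exponents in $T$, then the multiplicity of $1$ as a root of $f$ is at most $m(T)$.*

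For $r=0$ we have $f=1$, and the claim holds. Otherwise write

$$f=f_0(u^2)+uf_1(u^2)=f_0^2+uf_1^2,$$

where $f_b$ has exponents in $T_b$. Let $(u-1)^a$ be the highest power of $u-1$ dividing both $f_0$ and $f_1$, and put $f_b=(u-1)^ag_b$. Then

$$f=(u-1)^{2a}g,\qquad g=g_0^2+ug_1^2.$$

At least one of $g_0(1),g_1(1)$ is nonzero. By induction, $a\le m_b$ whenever $g_b(1)\ne0$.

- If exactly one value $g_b(1)$ is nonzero, then $g(1)\neq0$. The multiplicity is $2a\le 2m_b$.
- If both are nonzero, the derivative $g'=g_1^2$ does not vanish at $1$. The multiplicity is at most $2a+1\le m_0+m_1+1$.

In both cases (2) gives the claim.

**Step 2: At most $m(T)$ zeros.** Let $R=\mathbb Z[w]$. The minimal polynomial of $w$ is $u^{N/2}+1$, which is irreducible by Eisenstein's criterion after the substitution $u\mapsto u+1$. Hence $1,w,\dots,w^{N/2-1}$ is a $\mathbb Z$-basis of $R$, and

$$R/(1-w)\cong\mathbb Z[u]/(u^{N/2}+1,\;1-u)\cong\mathbb F_2 .$$

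Suppose that a nonzero $F$ with exponents in $T$ vanishes at $w^k$ for all $k$ in a set $K\subseteq\{0,\dots,N-1\}$. These conditions form a homogeneous linear system over $\mathbb Q(w)$ for the coefficients of $F$. The system has a nonzero complex solution, so it has one in $\mathbb Q(w)$. Clearing denominators, we may assume $F\in R[u]$.

Divide $F$ by $1-w$ until some coefficient is not divisible by $1-w$. This process stops, because $(1-w)^{N/2}\equiv1+w^{N/2}=0 \pmod{2R}$, and no nonzero element of $R$ is divisible by every power of $2$.

The monic polynomial $\prod_{k\in K}(u-w^k)$ divides $F$ in $R[u]$. Modulo $1-w$, therefore, $F$ becomes a nonzero binary polynomial that has exponents in $T$ and is divisible by $(u-1)^{|K|}$. Step 1 gives $|K|\le m(T)$.

**Step 3: The bound is attained.** Put $\xi_0=1$ and $\xi_1=-1$, and for $i\ge1$ let $\xi_{2i},\xi_{2i+1}$ be the two square roots of $\xi_i$. Then $\xi_{2i}^2=\xi_{2i+1}^2=\xi_i$ for all $i\ge0$, and the first $2^r$ terms list the $2^r$th roots of unity once each.

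For each nonempty $T$ we construct a nonzero complex polynomial $F$ with exponents in $T$ that vanishes at $\xi_i$ for $0\le i<m(T)$. For $r=0$ take $F=1$. Otherwise let $F_b$ be the polynomial already constructed for $T_b$, whenever that half is nonempty.

- If $m_0\ne m_1$, let $m_b$ be the larger. Then $F=u^bF_b(u^2)$ vanishes at the first $2m_b=m(T)$ points.
- If $m_0=m_1=a$, both halves are nonempty. Every polynomial $F=\alpha F_0(u^2)+\beta uF_1(u^2)$ vanishes at the first $2a$ points. Choose $(\alpha,\beta)\ne(0,0)$ so that it also vanishes at $\xi_{2a}$. This gives $2a+1=m(T)$ zeros, and $F\neq0$ because its two summands share no exponent.

Since $m(T)\le\deg F<N$, all these points are $N$th roots of unity. This proves the first assertion of the theorem.

**Step 4: Uniqueness.** This step is the usual spark argument [1]. By Steps 2 and 3, the least sparsity of a nonzero signal vanishing outside $T$ is $d=N-m(T)$. If two distinct signals of sparsity at most $s$ agree outside $T$, their difference shows that $d\le2s$. Thus (3) implies uniqueness.

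Conversely, suppose that $d\le 2s$, and take $z$ of sparsity $d$ vanishing outside $T$. Put $X=-Z$ at $\min\{s,d\}$ points of the support of $Z$. If $s>d$, put $X=1$ at $s-d$ further points. Let $X=0$ elsewhere. Then $x$ has sparsity $s$, while the different signal $x+z$ has the same available samples and sparsity $|d-s|\le s$. ∎

### 3.2. Proof of Theorem 2(a)

The third entry in (2) gives $m(T)\ge|T|-1$ for every $T$, by induction. Applying the first two entries $h$ times then gives

$$m(T)\ge2^h\,m(T_{h,b})\ge2^h(|T_{h,b}|-1).$$

Maximizing over $b$ and $h$ yields $m(T)\ge L$. The necessity of (1) now follows from Theorem 1. ∎

### 3.3. Proof of Theorem 2(b)

Write $2s^*=2^h$ and $N'=N/2^h$. Since $2^h<N-L\le N$, we have $h\le r-1$, and so

$$2^h(Q_{2^h}-1)\le L<N-2^h.$$

Hence $Q_{2^h}<N'$, and each $T_{h,b}$ is a proper subset of $\{0,\dots,N'-1\}$.

A signal of sparsity one vanishes nowhere. Theorem 1 for length $N'$ therefore gives $m(T_{h,b})\le N'-2$. This inequality also holds when $T_{h,b}$ is empty. By (2), $m(T)+1\le2\max_b(m_b+1)$. Applying this $h$ times, we obtain

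$$m(T)+1\le2^h\max_b\bigl(m(T_{h,b})+1\bigr)\le2^h(N'-1)=N-2s^*.$$

Thus $2s\le2s^*<N-m(T)$, and Theorem 1 applies. ∎

## 4. The Worst Case Signals

We now prove Theorem 2(c). Put $t=s^*$ and $N=4t$, and remove two blocks of samples half a period apart:

$$T=\{0,\dots,t-1\}\cup\{2t,\dots,3t-1\}.$$

For $2^h\le t$ we have $Q_{2^h}=2t/2^h$, so $2^h(Q_{2^h}-1)<2t$. For the remaining value $2^h=2t$ we have $Q_{2t}=2$. Hence $L=2t$ and $N-L=2s^*$.

The polynomial

$$F(u)=(1-u^{2t})\prod_{i=1}^{t-1}\bigl(u-w^{2i-1}\bigr)$$

has exponents in $T$. It vanishes at $w^k$ for all $2t$ even values of $k$ and for $t-1$ odd values. Its coefficients thus form a signal $z$ of sparsity $t+1$ that vanishes outside $T$.

By the definition of $s^*$, we have $s\le t\le 2s-1$. Let $X=-Z$ at any $s$ of the $t+1$ frequencies where $Z\ne0$, and let $X=0$ elsewhere. The distinct signals $x$ and $x+z$ have the same available samples, and their sparsities are $s$ and $t+1-s\le s$. This proves (c).

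If $s$ is not a power of two, then $2s<2s^*=N-L$, so this nonunique signal satisfies (1). If $s$ is a power of two, then (b) is exactly the published statement. This proves the last assertion of Theorem 2. ∎

**Example.** Let $N=1024$, with samples $0,\dots,255$ and $512,\dots,767$ missing. Condition (1) accepts every $s\le255$. By Theorem 2(b), all signals with $s\le128$ are unique. The construction above gives a nonunique signal for every $s$ from $129$ to $255$.

## 5. Conclusion

The residue class condition of [3] is necessary for all complex signals of length $2^r$ and sparsity $s\ge1$ to be unique. It is sufficient for all such lengths and all missing sets exactly when $s$ is a power of two. Replacing $L$ by the recursively defined $m(T)$ gives a necessary and sufficient condition for every $s$, still at a cost of $O(N)$ operations. This condition concerns all signals of a given sparsity together, so a particular signal may be unique when it fails. We have not given a replacement for the support-dependent test of [3].

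## References

[1] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proceedings of the National Academy of Sciences*, vol. 100, pp. 2197–2202, 2003.

[2] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *Journal of Fourier Analysis and Applications*, vol. 18, 2012; arXiv:1110.3548.

[3] L. Stanković and M. Daković, "On the uniqueness of the sparse signals reconstruction based on the missing samples variation analysis," *Mathematical Problems in Engineering*, 2015.

[4] L. Stanković and M. Daković, "On the reconstruction of randomly sampled sparse signals using an adaptive gradient algorithm," arXiv:1412.0624.

[5] L. Stanković, M. Daković, S. Stanković, and I. Orović, "Conditions for unique reconstruction of sparse signals using compressive sensing methods," arXiv:1706.05201.

[6] B. Osgood, A. Siripuram, and W. Wu, "Discrete sampling and interpolation: universal sampling sets for discrete bandlimited spaces," *IEEE Transactions on Information Theory*, vol. 58, 2012; arXiv:1204.0992.

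[7] S. Delvaux and M. Van Barel, "Rank-deficient submatrices of Fourier matrices," *Linear Algebra and Its Applications*, vol. 429, pp. 1587–1605, 2008.

[8] P. E. Frenkel, "Simple proof of Chebotarëv's theorem on roots of unity," arXiv:math/0312398.

[9] D. Goldstein, R. M. Guralnick, and I. M. Isaacs, "Inequalities for finite group permutation modules," *Transactions of the American Mathematical Society*, vol. 357, 2005; arXiv:math/0310169.

[10] J. L. Massey, D. J. Costello, and J. Justesen, "Polynomial weights and code constructions," *IEEE Transactions on Information Theory*, vol. 19, pp. 101–110, 1973.

[11] J. W. Cooley and J. W. Tukey, "An algorithm for the machine calculation of complex Fourier series," *Mathematics of Computation*, vol. 19, pp. 297–301, 1965.
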